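# Meta Bayesian optimization overfits its training functions: tight quadratic lower bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta Bayesian optimization learns a Gaussian process prior from $N$ training functions and then spends $T$ evaluations on a new function. Existing guarantees ask only that $N$ slightly exceed $T$. We show that the requirement for the standard method is quadratic, because queries chosen with a learned prior select for its errors. On an explicit prior, GP-UCB with the unbiased estimators of Wang, Kim and Kaelbling has diverging regret while their bound tends to zero. Even with a tuned exploration level, that bound must be multiplied by $(T^2/N)^{1/4}$, which is sharp up to logarithms. More generally, on $M\ge T^2$ inputs, any pre-trained model that the query rule can read needs order $T^2\log M$ training functions to keep its posterior accurate under all rules. This rate is tight. Hiding part of the training data from the rule reduces the requirement to $O(T\log M\log^3T)$.

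## 1 Introduction

Bayesian optimization (BO) uses a posterior distribution to decide where to evaluate an expensive function. When related functions have already been measured, it is natural to learn the prior from them.

Wang, Kim and Kaelbling [1] condition the sample mean and covariance of $N$ training functions on the new observations. At fixed inputs, this gives unbiased estimators of the posterior. They conclude that GP-UCB keeps its usual regret guarantee, up to a noise floor, once $N\ge T+O(\log\frac1\delta)$.

However, the inputs are chosen with these same estimators. Between two equally good inputs, GP-UCB picks the one it overestimates, typically by $\sqrt{T/N}$ standard deviations. Each observation then looks slightly disappointing. Another input can have correlation about $1/\sqrt T$ with each of the $T$ chosen ones, and its estimate falls by about $T/\sqrt N$ standard deviations. If that input is the maximizer, it may never be evaluated.

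We determine the size of this effect. Our contributions are (1) a counterexample to the GP-UCB bound of [1], together with the sharp correction; (2) a tight quadratic lower bound on the training data needed for an accurate posterior, valid for every pre-training method whose model the query rule can read; and (3) a polynomial-time estimator that needs only nearly linear data when the rule sees just its output.

## 2 Background and related work

**Meta BO** with empirical Gaussian process (GP) priors was proposed in [2] and analyzed in [1]. HyperBO [3] gives guarantees of a similar form, again with $N$ linear in $T$. Lin et al. [4] prove that empirical GP posteriors converge for a fixed set of observations. Simchowitz et al. [5] control adaptive algorithms through the total variation distance between the learned and true priors. To our knowledge, no earlier work gives a superlinear lower bound for posterior accuracy or for the regret guarantee of [1].

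**Selection bias** is familiar as the optimizer's curse [6] and from bandit data [7]. The closest construction to ours is by Hamidi and Bayati [8]. They defeat linear Thompson sampling by stacking many slightly biased blocks and offering an action that sums them. We borrow this design. Their bias comes from a prescribed mismatch in the prior or noise. Ours comes from the sampling error of an unbiased estimator, and persists when the relative error of the covariance tends to zero.

**Adaptive data analysis** studies queries that depend on the data used to answer them. Our general lower bound is in the spirit of the boosting attack of Blum and Hardt [9]. Our estimator combines description-length arguments [10], lazy updates [11] and the perceptron argument [12]. We apply them recursively, so that each holdout needs half as many updates as the previous one.

## 3 Problem formulation and notations

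We use the finite setting of [1]. The domain $\mathfrak X$ has $M$ inputs. The new function $f$ and the $N$ training functions are independent draws from $GP(\mu,k)$, with $k(x,x)\le c$. Each training function is observed once at every input, with Gaussian noise of variance $\sigma^2>0$. By a *prior* we mean the unknown triple $(\mu,k,\sigma)$.

We evaluate $f$ at $T<M$ distinct inputs, since the estimators of [1] are undefined after a repeat. Each input therefore has one noisy value $y(x)$. After $t$ evaluations, an unevaluated $y(x)$ has posterior mean $\mu_t(x)$ and variance $s_t(x)^2=k_t(x)+\sigma^2$.

Let $\hat\mu$ and $\hat k$ be the sample mean and the unbiased sample covariance. The *empirical estimators* of [1] are
$$\hat\mu_t(x)=\hat\mu(x)+\hat k(x,\mathbf x_t)\hat k(\mathbf x_t)^{-1}(\mathbf y_t-\hat\mu(\mathbf x_t)),$$
$$\hat s_t(x)^2=\tfrac{N-1}{N-t-1}\big(\hat k(x)-\hat k(x,\mathbf x_t)\hat k(\mathbf x_t)^{-1}\hat k(\mathbf x_t,x)\big).$$
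*Empirical GP-UCB* chooses $x_t$ to maximize $\hat\mu_{t-1}+\zeta_t\hat s_{t-1}$ over the unevaluated inputs. It has *level* $\zeta$ if $(\zeta_t)$ is a deterministic sequence in $[\zeta,2\zeta]$.

We study two criteria. The first is the best-sample simple regret $r_T=\max_xf(x)-\max_{t\le T}f(x_t)$. Its benchmark is
$$\lambda_T^2=\frac{2c\rho_T}{T\log(1+c\sigma^{-2})}+\sigma^2,\qquad \rho_T=\max_{|A|=T}\tfrac12\log\det(I+\sigma^{-2}k(A)).$$
For the multipliers specified in [1], the full form of its Theorem 2 implies $r_T\le3\zeta_T\lambda_T$ with probability $1-\delta$, whenever $N\ge T+2+4\log\frac6\delta$.

The second is the *posterior error* of an estimator $\tilde\mu_t$,
$$E_T=\max_{t\le T}\ \max_{x\notin\{x_1,\dots,x_t\}}\frac{|\tilde\mu_t(x)-\mu_t(x)|}{s_t(x)}.$$

A general estimator computes a *model* from the training data. It then reports $\tilde\mu_t$ using that model and the ordered observations. A *query rule* chooses inputs using past observations, past reports and its own randomness. The estimator is *open* if the rule may also read the model, and *sealed* otherwise. A pre-trained GP handed to a BO routine is open. Guarantees on $E_T$ must hold for every pair of prior and rule.

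**Notation.** We write $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $\Lambda=\log(M/\delta)$. The letters $C,C'$ denote large absolute constants whose values may change. In upper bounds we assume $T\ge3$ and $e^{-T}\le\delta\le\frac12$.

## 4 Limits of meta BO and matching guarantees

We treat the empirical estimators first, then all open estimators, and finally sealed ones. All proofs are in the appendix.

### 4.1 The estimator is empirical

**Constructing a hard prior.** Our example has four kinds of inputs.

- *Base* inputs are evaluated first, and put noise into the other estimates.
- *Pairs* of strongly correlated inputs come next. The algorithm tends to pick the overestimated member of each pair.
- One *target* input is correlated with all the pairs. It has the largest prior mean and is almost always the maximizer.
- *Flat* inputs carry no information. They absorb the remaining budget once the target's estimate has fallen.

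**Regret bounds.**

**Theorem 1.** *Let $T\ge C$ and $CT\le N\le T^2$.*

*(a) Suppose $C\sqrt{\log T}\le\zeta\le T/(C\sqrt N)$ and $0<\sigma\le1/C$. There is a prior on $2T$ inputs, with $c=4$ and $\lambda_T^2\le C\zeta\sqrt N/T+\sigma^2$, on which empirical GP-UCB of level $\zeta$ has $r_T\ge\zeta/C$ with probability at least $0.9$. With the true $\mu_t$ and $s_t$, the same algorithm has $r_T=0$ with probability at least $0.9$.*

*(b) For every $\zeta\ge0$, there is a prior on at most $T^C$ inputs on which empirical GP-UCB of level $\zeta$ satisfies, with probability at least $0.9$,*
$$r_T\ge C^{-1}(T^2/N)^{1/4}\lambda_T.$$

Part (a) covers the exact multipliers of [1]. Take $N=\lceil T^{3/2}\rceil$, $\sigma=1/T$ and $\delta=1/(N\log^2T)$. Their formula gives $\zeta_t=(\sqrt6+o(1))\log T$, and their theorem promises regret $O(T^{-1/8}\log^{3/2}T)$ with probability $1-o(1)$. The actual regret is $\Omega(\log T)$ with probability at least $0.9$. This happens even though $N\gg M$, so that $\hat k$ is within a factor $1+o(1)$ of $k+\sigma^2I$ in every direction.

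The exponent in part (b) is sharp.

**Theorem 2.** *Let $N\ge CT\Lambda$. For every prior and every rule, even one that reads the training data, the empirical estimators satisfy*
$$E_T\le CT\sqrt{\Lambda/N}$$
*with probability at least $1-\delta$. Moreover, with probability at least $1-\delta$, empirical GP-UCB with $\zeta_t=C\sqrt\Lambda$ has*
$$r_T\le C'\sqrt\Lambda\,\max\{1,(T^2/N)^{1/4}\}\,\lambda_T.$$

The regret proof uses only the first $\sqrt N$ evaluations. By Theorem 1(b), the remaining evaluations improve the worst-case ratio $r_T/\lambda_T$ by at most a logarithmic factor.

### 4.2 The estimator is open

One might try to remove the posterior error by shrinkage, hierarchical Bayes or a neural model. No such method improves the rate.

**Theorem 3.** *Let $N\ge T\ge C$ and $M\ge CT$. For every open estimator, there are a prior and a rule such that, with probability at least $0.4$,*
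$$E_T\ge C^{-1}T\sqrt{\log(M/T)/N}.$$

For $M\ge T^2$ and $N\ge CT\log M$, Theorems 2 and 3 match up to a constant. The empirical estimators are therefore minimax optimal in order among open estimators. Constant posterior error takes $N=\Theta(T^2\log M)$ training functions.

### 4.3 The estimator is sealed

**Constructing the estimator.** Let $J=\lceil\log_2T\rceil$. Split the training functions into blocks $0,\dots,J$ of size $n=\lfloor N/(J+1)\rfloor$. Block $0$ supplies $\hat s_t$, and block $j\ge1$ supplies an empirical posterior mean $\hat\mu^j_t$. Put
$$d^j_t(x)=\frac{\hat\mu^j_t(x)-\hat\mu^{j+1}_t(x)}{\hat s_t(x)},\qquad m_j=2^{J-j},\qquad\gamma=C\sqrt{T\Lambda/n}.$$
Within block 1, regress the values at $x$ on an intercept and the values at $x_1,\dots,x_t$. Let $h_t(x)\in\mathbb R^n$ be the residual vector divided by $\sqrt n\,\hat s_t(x)$. Stage $j$ of the algorithm learns to predict $d^j_t$ from $h_t$.

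> **Algorithm 1 (holdout cascade).** Set $\omega_1=\dots=\omega_{J-1}=0\in\mathbb R^n$. At each time $t=0,\dots,T$:
>
> 1. For each stage $j<J$, repeat the following while it has made fewer than $m_j$ updates in total. Find the first unevaluated $x$ with $|d^j_t(x)-\gamma\langle\omega_j,h_t(x)\rangle|>3\gamma$, and leave the loop if there is none. With $b$ the sign of this difference, update $\omega_j\leftarrow\omega_j+b\,h_t(x)$.
> 2. For all unevaluated $x$, report $\hat s_t(x)$ and $\tilde\mu_t(x)=\hat\mu^1_t(x)-\gamma\hat s_t(x)\sum_j\langle\omega_j,h_t(x)\rangle$.

**Theorem 4.** *(a) Let $N\ge CT\Lambda\log T$, and use Algorithm 1 as a sealed estimator. For every prior and rule, with probability at least $1-\delta$, all ratios $\hat s_t(x)/s_t(x)$ lie in $[\frac12,2]$ and*
$$E_T\le C\sqrt{T\Lambda\log^3T/N}.$$
*If also $N\ge T\log^3T$, then GP-UCB on these reports, with $\zeta_t=C\sqrt\Lambda$, has $r_T\le C'\sqrt\Lambda\,\lambda_T$ with probability at least $1-\delta$.*

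*(b) Let $N\ge T\ge C$ and $M\ge CT$. For every estimator, there are a prior and a fixed sequence of queries such that $E_T\ge C^{-1}\sqrt{T\log M/N}$ with probability at least $0.9$.*

Thus a sealed estimator can publish its estimates at every input in every round, and adaptivity costs it at most a factor $\log^{3/2}T$ in error.

## 5 Conclusion

Unbiasedness at fixed inputs does not protect a learned posterior from the queries it guides. Up to logarithms, an accurate posterior takes $T^2$ training functions when the model is open and $T$ when it is sealed. Ordinary GP-UCB is enough to drive the empirical estimators to the quadratic threshold.

## A Discussions

### A.1 Differences from routine corrections

The analysis in [1] also needs two simpler repairs. A factor $\sqrt{\log M}$ is unavoidable, as $M\gg T$ independent inputs show. In addition, by Lemma 5, the standardized error at fixed inputs has scale $\sqrt{(t+1)/N}$ rather than $1/\sqrt N$. Neither repair changes the linear dependence of $N$ on $T$, and Theorem 1 survives both.

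### A.2 Caveats

Theorem 1 concerns GP-UCB with multipliers that vary by at most a factor of two. It does not cover probability of improvement. Theorem 3 concerns posterior accuracy under a rule tailored to the prior, so it is not a regret lower bound for all algorithms. Our constants are large and not optimized. We do not know whether the factor $\log^3T$ in Theorem 4 can be removed.

## B Proofs for Section 4.1

For an $n\times m$ standard Gaussian matrix $G$ with $m\le n$, all singular values are within $\sqrt m+\sqrt{2\ell}$ of $\sqrt n$ with probability at least $1-2e^{-\ell}$ [13]. The case $m=1$ bounds the norm of a Gaussian vector. Apply these bounds to $G$ and $G^\top\mathbf 1$. For $\Gamma=[\mathbf 1,G]$ and $m+\ell\le n$, we get
$$\|\Gamma^\top\Gamma-nI\|\le C\sqrt{n(m+\ell)}\quad\text{with probability at least }1-4e^{-\ell}.\tag{1}$$

Write $y(x)=\mu(x)+\langle g,\phi(x)\rangle$, with $g$ standard Gaussian in $\mathbb R^M$. The training values at $x$ are then $\mu(x)\mathbf 1+G\phi(x)$, with $G$ an independent $N\times M$ standard Gaussian matrix. For a sequence of queries, or *path*, define:

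- $e_1,e_2,\dots$, the Gram–Schmidt basis of $\phi(x_1),\phi(x_2),\dots$, and $z_s=\langle g,e_s\rangle$;
- $\psi_t(x)$, the unit vector along the part of $\phi(x)$ orthogonal to $e_1,\dots,e_t$;
- $a_t$, the shortest vector with $\langle a_t,\mathbf 1\rangle=1$ and $\langle a_t,Ge_s\rangle=z_s$ for $s\le t$;
- $Q_t$, the projection onto the orthogonal complement of $\mathbf 1,Ge_1,\dots,Ge_t$.

Given the training data and its own randomness, a rule uses only past observations. So the true posterior formulas hold along its path, and its $z_1,\dots,z_T$ are independent standard normals.

**Lemma 5.** *The increments of $(a_t)$ are mutually orthogonal, and*
$$\frac{\hat\mu_t(x)-\mu_t(x)}{s_t(x)}=\langle a_t,G\psi_t(x)\rangle,\qquad\frac{\hat s_t(x)}{s_t(x)}=\frac{|Q_tG\psi_t(x)|}{\sqrt{N-t-1}}.$$

*Proof.* The estimators are the prediction and residual standard deviation of least squares with an intercept. The prediction is $\langle a_t,\mu(x)\mathbf 1+G\phi(x)\rangle$, and the residual is $Q_tG\phi(x)$. Substitute $\phi(x)=\sum_{s\le t}\langle\phi(x),e_s\rangle e_s+s_t(x)\psi_t(x)$. Orthogonality follows from $a_s=(I-Q_s)a_t$ for $s\le t$. ∎

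**Lemma 6.** *Suppose $G$ has $n\ge C(T+\ell)$ rows, with $\ell\ge1$. Fix $g$, a path, times $0\le t_1\le\dots\le t_m\le T$, and vectors $v_i\perp e_1,\dots,e_{t_i}$. Let $\|v\|_*=\max_l|\sum_{i\le l}v_i|$. With probability at least $1-Ce^{-\ell}$,*
$$\Big|\sum_i\langle a_{t_i},Gv_i\rangle\Big|\le6\|v\|_*\sqrt{\ell(1+|z|^2)/n},\tag{2}$$
$$\bigg|\,n^{-1/2}\Big|\sum_iQ_{t_i}Gv_i\Big|-\Big|\sum_iv_i\Big|\,\bigg|\le\|v\|_*/4.\tag{3}$$

*Proof.* Extend $e_1,\dots,e_T$ to an orthonormal basis. Let $u_0,\dots,u_T$ be the Gram–Schmidt basis of $\mathbf 1,Ge_1,\dots,Ge_T$, and put $R_{sr}=\langle u_s,Ge_r\rangle$. Revealing the columns $Ge_r$ in order shows that the entries with $s<r$ are independent standard normals, independent of the diagonal. This is Bartlett's decomposition.

Let $V_s=\sum_{i:t_i\ge s}v_i$ and $\xi_s=\langle u_s,GV_s\rangle$. We have $|V_s|\le2\|v\|_*$ and $V_s\perp e_1,\dots,e_s$. So $\xi_s\sim\mathcal N(0,|V_s|^2)$ depends only on the entries of row $s$ to the right of the diagonal.

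Write $a_t=\sum_{s\le t}\kappa_su_s$. Then $\kappa_0=n^{-1/2}$ and $\sum_{s\le r}\kappa_sR_{sr}=z_r$. Hence $\kappa_r$ depends only on the diagonal and on earlier rows. The sum in (2) equals $\sum_s\kappa_s\xi_s$, and for every real $\theta$,
$$\mathbb E\exp\Big(\theta\sum_s\kappa_s\xi_s-\tfrac{\theta^2}2\sum_s\kappa_s^2|V_s|^2\Big)=1.$$
By (1), $\sum_s\kappa_s^2=|a_T|^2\le4(1+|z|^2)/n$ except with probability $4e^{-\ell}$. Chernoff's bound gives (2).

For (3), use $\sum_iQ_{t_i}Gv_i=GV_0-\sum_s\xi_su_s$. Except with probability $4e^{-\ell}$, both $\big||GV_0|-\sqrt n|V_0|\big|$ and $|\xi|$ are at most $C\|v\|_*\sqrt{T+\ell}$. The assumption on $n$ completes the proof. ∎

The next lemma is the usual argument from [1, 14].

**Lemma 7.** *Run GP-UCB with a constant multiplier $\zeta\ge2\varepsilon+C\sqrt\Lambda$. Outside an event of probability $\delta/2$, if $E_T\le\varepsilon$ and all ratios $\hat s_t/s_t$ lie in $[\frac12,2]$, then $r_T\le3\zeta\lambda_T$.*

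*Proof.* By a union bound, $|f(x)-\mu_t(x)|\le(\zeta/2-\varepsilon)s_t(x)$ for all $t$ and unevaluated $x$. If the maximizer $x^*$ is never evaluated, then for every $t$,
$$f(x^*)\le\tilde\mu_{t-1}(x_t)+\zeta\hat s_{t-1}(x_t)\le f(x_t)+3\zeta s_{t-1}(x_t).$$
We have $\sum_t\log(1+\sigma^{-2}k_{t-1}(x_t))\le2\rho_T$ [14, Lemma 5.3]. By concavity, $u\le c\log(1+\sigma^{-2}u)/\log(1+c\sigma^{-2})$ on $[0,c]$. Hence $\min_ts_{t-1}(x_t)\le\lambda_T$. ∎

**Proof of Theorem 2.** Condition on $g$. Apply Lemma 6 with $m=1$, $v_1=\psi_t(x)$ and $\ell=CT\Lambda$ to all choices of path, $t$ and $x$. There are at most $M^{T+2}$ choices. Along the actual path, $1+|z|^2\le CT$ except with probability $\delta/4$. With probability $1-\delta/2$, Lemma 5 then gives the bound on $E_T$ and
$$\tfrac34\le\hat s_t(x)/s_t(x)\le\tfrac43\quad\text{on every path.}\tag{4}$$

For the regret, apply this result and Lemma 7 at horizon $T'=\min(T,\lfloor\sqrt N\rfloor)$. Our assumptions give $T'\ge\max(3,\log\frac1\delta)$. Then $E_{T'}\le C\sqrt\Lambda$, while $r_T\le r_{T'}$ and $\lambda_{T'}\le\sqrt{T/T'}\lambda_T$. ∎

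**Proof of Theorem 1(a).** Set
$$\alpha=\tfrac1{40},\quad p=\sqrt{1-\alpha^2},\quad L=10^7,\quad n=\lceil100\zeta\sqrt N\rceil,\quad r=(L+2)n+1.$$
The assumptions give $r\le T$. Let $\beta$ be a small absolute constant, chosen in Step 6, and assume $\sigma\le\beta/10$. Define the noisy values from independent standard normals as follows.

| Input | Number | $y(x)$ |
|---|---|---|
| base $i$ | $Ln$ | $2b_i$ |
| pair member $(j,\pm)$ | $2n$ | $pw_j\pm\alpha v_j$ |
| target $x^*$ | $1$ | $(\frac14+\beta)\zeta+\beta\big(n^{-1/2}\sum_{j=1}^nw_j+\alpha w_0\big)$ |
| flat $l$ | $2T-r$ | $\zeta/4+\sigma\epsilon_l$ |

On the $r$ non-flat inputs, the linear map from these normals to the centered values has an inverse whose norm is bounded by a constant. So $k=\operatorname{Cov}(y)-\sigma^2I$ is positive semidefinite for $\sigma\le1/C$. It vanishes on flat inputs, and its diagonal is at most 4. Hadamard's inequality gives $\rho_T\le\frac r2\log(1+4\sigma^{-2})$. Hence $\lambda_T^2\le4r/T+\sigma^2$.

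Let $W_j,V_j$ be the columns of $G$ corresponding to $w_j,v_j$. For a sign $\pi$, put
$$P_j^\pi=pW_j+\pi\alpha V_j,\qquad R_j^\pi=\alpha W_j-\pi pV_j.$$
These two vectors are independent and standard Gaussian. They satisfy
$$W_j=pP_j^\pi+\alpha R_j^\pi,\qquad P_j^{-\pi}=(p^2-\alpha^2)P_j^\pi+2\alpha pR_j^\pi.\tag{5}$$

We analyze a *restricted run*. It maximizes the acquisition function over base inputs until time $t_1=Ln$, over members of untouched pairs until $t_2=t_1+n$, and over flat inputs afterwards. Step 6 shows that the true run coincides with it. Unless stated otherwise, each claim below holds with probability $1-o(1)$ as $T\to\infty$, uniformly in the parameters.

*Step 1: global bounds.* Since $N\ge CT$, (1) puts the singular values of $[\mathbf 1,G]$ in $(1\pm0.01)\sqrt N$. Also $|g|^2\le3T$. Therefore, on every path,
$$|a_t|\le2\sqrt{T/N}\le0.01,\qquad 0.9\le\hat s_t(x)/s_t(x)\le1.1.\tag{6}$$
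Gaussian tails and $\zeta\ge C\sqrt{\log T}$ give
$$|y(x)-\mu_t(x)|\le\zeta s_t(x)/100,\qquad|f(x)-y(x)|\le\sigma\zeta/100\tag{7}$$
for all $t\ge0$ and all $x$ unevaluated at time $t$.

*Step 2: estimates away from the target are accurate.* We claim that
$$|\hat\mu_t(x)-\mu_t(x)|\le\zeta s_t(x)/100\quad\text{for all $t$ and unevaluated }x\ne x^*.\tag{8}$$
Delete one base input, flat input or pair from the restricted run. The new run is independent of the deleted columns, and agrees with the original until the deleted item is chosen. Given the new run, the standardized error at a deleted input is $\mathcal N(0,|a_t|^2)$.

It remains to treat $(j,-\pi)$ after $(j,\pi)$ has been chosen. By (5), its standardized error is $\langle a_t,R_j^\pi\rangle$. Consider the run that removes pair $j$ from the competition and evaluates $(j,\pi)$ at a prescribed time. This run is independent of $R_j^\pi$, and for some sign and time it equals the original. A union bound over $O(T^3)$ Gaussian tails, together with (6), proves (8).

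*Step 3: the pairs barely change the weights.* Put $a=a_{t_1}$ and $\Delta=\sqrt{5n/N}$. Step 1 and concentration of $\sum b_i^2$ give
$$Ln/(2N)\le|a|^2\le2Ln/N.$$
Let $a'$ be the weights after also evaluating one member from each of any set of pairs. Then $a'-a$ is the shortest vector that is orthogonal to $\mathbf 1$ and the base columns and has inner product $y(j,\pi)-\langle a,P_j^\pi\rangle$ with each chosen $P_j^\pi$. So, simultaneously for all such choices,
$$|a'-a|^2\le\frac{\sum_j\big[(w_j-\langle a,W_j\rangle)^2+(v_j-\langle a,V_j\rangle)^2\big]}{0.98N}\le\Delta^2.\tag{9}$$
The last step uses that, given $a$, the numerator is distributed as $(1+|a|^2)\chi^2_{2n}$.

*Step 4: a crude bound at the target.* Let $\Gamma$ consist of $\mathbf 1$ and the $r$ non-flat columns of $G$. For $t\le t_2$, write $a_t=\Gamma q$ and $G\psi_t(x^*)=\Gamma\psi$, where $q\perp\psi$ and $|\psi|=1$. By (1) and Step 3,
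$$|\langle a_t,G\psi_t(x^*)\rangle|=|q^\top(\Gamma^\top\Gamma-NI)\psi|\le C\sqrt r\,|a_t|\le CL\zeta.\tag{10}$$

*Step 5: the selection bias accumulates.* Suppose $(j,\pi_j)$ is chosen at time $t+1$. It beats its partner, and
$$\hat s_t(j,+)^2-\hat s_t(j,-)^2=\frac{4p\alpha\langle Q_tW_j,V_j\rangle}{N-t-1}.$$
Using (6) and $\zeta_{t+1}\le2\zeta$, we obtain
$$\pi_j\langle a_t,V_j\rangle\ge-3\zeta|\langle Q_tW_j,V_j\rangle|/N.$$
Let $X_j=\langle a,V_j\rangle$, and define
$$D_j=\max_t|\langle a_t-a,V_j\rangle|+\frac{3\zeta}N\max_t|\langle Q_tW_j,V_j\rangle|.$$
Here the maxima are over $t_1\le t<t_2$ in the run with pair $j$ deleted. Then $\pi_jX_j\ge-D_j$, which implies $\pi_jX_j\ge|X_j|-2D_j$.

Condition on everything except $V_j$. The first sequence in $D_j$ has independent centered Gaussian increments, and so does the second in reverse time. Doob's $L^2$ inequality bounds the conditional mean of $D_j$ by
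$$2|a_{t_2-1}-a|+6\zeta|W_j|/N,$$
with weights taken from the deleted run. This bound does not depend on $V_j$. It is at most $3\Delta$ on the events of Steps 1 and 3, because $\zeta\le\sqrt n/100$. By Markov's inequality, $\sum_jD_j\le150n\Delta$ except with probability $0.02+o(1)$.

Given $a$, the $X_j$ are independent $\mathcal N(0,|a|^2)$, so $\sum_j|X_j|\ge0.7n|a|$. Hence
$$\sum_j\pi_jX_j\ge0.7n|a|-300n\Delta.$$

Put $\bar R=n^{-1/2}\sum_jR_j^{\pi_j}$. For each fixed sign vector, $\bar R$ is standard Gaussian and independent of $a$ and the corresponding $a_{t_2}$. A union bound over the $2^n$ sign vectors and (9) give $\langle a_{t_2}-a,\bar R\rangle\le2\sqrt n\Delta$. Also $\langle a,n^{-1/2}\sum_jW_j\rangle\le\zeta/100$, by independence. With our choice of $L$,
$$\langle a_{t_2},\bar R\rangle\le\frac\zeta{100}-\frac n{\sqrt N}\Big(0.7p\sqrt{L/2}-302\sqrt5\Big)\le\frac\zeta{100}-100\zeta.$$

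This bias persists after time $t_2$. Condition on $g$ and the non-flat columns. Apply to all flat columns an orthogonal map that fixes $\mathbf 1$ and the first $t_2$ evaluated columns. This preserves their law and the choices of the restricted run, and applies the same map to $a_t-a_{t_2}$. So that vector has a uniform direction in a space of dimension $N-t_2-1$. Since $|\bar R|\le1.01\sqrt N$, concentration on the sphere gives $\langle a_t-a_{t_2},\bar R\rangle\le\zeta/100$ for all $t\ge t_2$.

The restricted run is independent of $W_0$, so also $\langle a_t,W_0\rangle\le\zeta/100$. By (5), for all $t\ge t_2$,
$$s_t(x^*)=\sqrt2\alpha\beta,\qquad\hat\mu_t(x^*)-\mu_t(x^*)=\alpha\beta\langle a_t,\bar R+W_0\rangle\le-99\alpha\beta\zeta.\tag{11}$$

*Step 6: the restriction never binds.* Let $U=\hat\mu_t+\zeta_{t+1}\hat s_t$. By (6)–(8), the unevaluated inputs other than $x^*$ satisfy:

- base inputs have $U\ge1.78\zeta_{t+1}$;
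- members of untouched pairs have $0.89\zeta_{t+1}\le U\le1.11\zeta_{t+1}$;
- flat inputs have $\zeta/4+0.89\sigma\zeta\le U\le\zeta/2$;
- partners of evaluated inputs have $U\le0.01\zeta+2.22\cdot2\alpha\zeta<\zeta/4$.

By (7), $\mu_t(x^*)\le\zeta/4+1.04\beta\zeta$. For $t\le t_2$, (10) gives $U(x^*)\le\zeta/4+CL\beta\zeta$. Choose $\beta$ so that this is at most $\zeta/2$. For $t\ge t_2$, (11) gives
$$U(x^*)\le\zeta/4+\beta\zeta\,(1.04-99\alpha+2.2\sqrt2\alpha)<\zeta/4.$$
By induction, the true run equals the restricted run. An evaluated input has $U=y(x)\le\zeta/4+\sigma\zeta/100$, so allowing repeats would not change it.

By (7), $f(x^*)\ge\zeta/4+0.9\beta\zeta$, while $f\le\zeta/4$ elsewhere. Hence $r_T\ge0.9\beta\zeta$ with probability at least $0.98-o(1)$.

For the algorithm that uses the true posterior, (7) holds along its own path. It gives $U(x^*)\ge y(x^*)>\zeta/4+2\sigma\zeta$, which exceeds the score of every flat input. So $x^*$ is evaluated within $r\le T$ steps. ∎

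**Proof of Theorem 1(b).** Let $C_0$ be the constant in part (a). There are three cases.

*The level is in the range of (a).* Take $\sigma=1/T$. Then $r_T/\lambda_T\ge C^{-1}(\zeta T/\sqrt N)^{1/2}$, which suffices.

*The level is at least $\max\{C_0\sqrt{\log T},\,T/(C_0\sqrt N)\}$.* Take $\sigma=c=1$. Use $2T-1$ inputs with independent standard normal values of $f$, and one input with $f(x^*)=\zeta/10$ deterministically. Then $\lambda_T^2=2$.

Restrict the run to the first group, and apply Step 1 and the deletion argument of Step 2. That argument also covers $x^*$, which is independent of the run. The first group has $U\ge0.89\sqrt2\,\zeta_{t+1}$, while $U(x^*)\le1.21\zeta_{t+1}$. So $x^*$ is never evaluated, and $r_T\ge\zeta/20$. This suffices because $T/\sqrt N\ge(T^2/N)^{1/4}$.

*The level is below $C_0\sqrt{\log T}$.* Take $c=1$, $\sigma=1/T$ and $d=\lceil C'\log T\rceil$, with $C'$ large compared with $C_0^2$. Use $2T$ flat inputs of value $\sqrt d/2$. Add the inputs $x\in\{\pm1\}^d$, with $f(x)=\langle x,\theta\rangle/\sqrt d$ and $\theta\sim\mathcal N(0,I)$. The kernel has rank $d$, so $\rho_T\le\frac d2\log(1+T^3)$ and $\lambda_T^2\le2d/T$.

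Restrict the run to the flat inputs. Step 1, applied to their columns, gives $|a_t|\le2\sqrt{T/N}\le0.01$ and $U\ge\sqrt d/2-3/\sqrt T$ on them. The other columns are independent of this run. By a union bound, all other inputs have $\hat\mu_t\le0.03\sqrt d$ and $\hat s_t\le2$, so their scores are at most $\sqrt d/4$. The restriction therefore never binds.

Finally, $\max_x\langle x,\theta\rangle/\sqrt d=\|\theta\|_1/\sqrt d\ge0.7\sqrt d$ with probability $1-o(1)$. Thus $r_T/\lambda_T\ge\sqrt T/8$. ∎

## C Proofs for Section 4.2

**Proof of Theorem 3.** Let $n=\lfloor T/2\rfloor$, $h=\frac12\sqrt{\log(M/T)}\ge1$ and $\tau=100(h+1)$. Use $n$ base inputs with values $z\in\mathbb R^n$, a target $x^*$ with value $w$, and $M'=M-n-1$ *probes* with values
$$y(l)=\tau w+\langle\theta_l,z\rangle+\xi_l.$$
Here $z,w,\xi$ are independent and standard Gaussian. For each $\theta$ the covariance is positive definite, so it equals $k+\sigma^2I$ for some prior. We draw the $\theta_l$ independently from $\mathcal N(0,I/N)$, and fix them by averaging at the end.

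Let $D$ be the training data and $B$ its $N\times n$ matrix of base values. Given $D$, the $\theta_l$ are independent Gaussians with some means $\bar\theta_l$ and common covariance $\Sigma=(NI+B^\top B)^{-1}$. Put
$$v^2=z^\top\Sigma z,\qquad\eta_l=\langle\theta_l-\bar\theta_l,z\rangle/v.$$
Given $D$, $z$ and the model $H$, the $\eta_l$ are independent standard normals. With probability at least $0.99$, we have $n/2\le|z|^2\le2n$ and $\|B\|^2\le9N$. In that case $n/(20N)\le v^2\le1$.

*Two rules.* For now, let the rules read $D$. Rule $\pm$ evaluates the base inputs. It then marks each probe independently with probability
$$\mathbb 1\{\pm\eta_l\in[h,h+1]\}\,\varphi(h+1)/\varphi(\eta_l),$$
where $\varphi$ is the standard normal density. It evaluates the first $n$ marked probes, and acts arbitrarily if there are fewer.

Condition on $(D,z,H)$. Under either rule, the marks are independent, each with probability $\varphi(h+1)\ge\varphi(2h)=\sqrt{T/(2\pi M)}$. Since $M\ge CT$, there are at least $n$ marks with probability at least $0.99$. Given the marks, the chosen probes have $\eta_l=\pm(h+\frac12)+U_l$, with the $U_l$ independent and uniform on $[-\frac12,\frac12]$.

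*The estimator cannot tell the rules apart.* Condition also on the marks, and assume both good events. The probe observations are equivalent to
$$O_l=y(l)-\langle\bar\theta_l,z\rangle=\big[\tau w\pm v(h+\tfrac12)\big]+\xi_l+vU_l.$$
Only the common bracket depends on the sign. So the two laws of $(O_l)$ are within $v(h+\frac12)/\tau\le0.01$ in total variation.

*The true posteriors differ.* We have $s_{2n}(x^*)=(1+n\tau^2)^{-1/2}$ and
$$\frac{\mu_{2n}(x^*)}{s_{2n}(x^*)}=\kappa\sum_l(O_l-v\eta_l),\qquad\kappa=\frac\tau{\sqrt{1+n\tau^2}}\ge\frac1{\sqrt{2n}},$$
where the sum is over the chosen probes. Let $A$ be the event $\tilde\mu_{2n}(x^*)/s_{2n}(x^*)\ge\kappa\sum_lO_l$. On $A$ under rule $+$, and on its complement under rule $-$,
$$E_T\ge\kappa nvh\ge\frac{nh}{\sqrt{40N}}.$$
These two conditional probabilities sum to at least $0.99$. So one rule achieves the bound with probability at least $0.98\cdot0.99/2>0.4$.

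*Reading the model is enough.* Let the rule draw $D'$ from the conditional law of $D$ given $(\theta,H)$, and use $D'$ in place of $D$. The triple $(\theta,D',H)$ has the same law as $(\theta,D,H)$. The estimator uses $D$ only through $H$, so the failure probability is unchanged. Averaging over $\theta$ now gives a fixed prior and a rule that reads only the model. ∎

## D Proofs for Section 4.3

**Proof of Theorem 4(a).** Condition on $g$, on the rule's randomness and on block 0.

*Step 1: later blocks face fewer paths.* An update is described by a triple $(t,x,b)$. There are at most $(2M^2+1)^m\le M^{3m}$ lists of at most $m$ triples.

For $j\ge2$, the whole run can be replayed from blocks $0,\dots,j-1$ and the update lists of stages $j-1,\dots,J-1$. Indeed, the earlier stages use only those blocks, and the reports use only blocks 0 and 1 and the vectors $\omega_i$. The update limits are enforced on every run. So the path lies in a set $\mathcal P_j$ that is determined by blocks $0,\dots,j-1$ and satisfies
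$$|\mathcal P_j|\le\prod_{i=j-1}^{J-1}M^{3m_i}\le M^{12m_j}.$$
The same bound holds for the set $\mathcal P_1$ of all paths, because $T\le2m_1$.

*Step 2: uniform bounds.* Fix a path in $\mathcal P_j$ and a time-ordered list of at most $2m_j$ triples $(t_i,x^{(i)},b_i)$, with $x^{(i)}$ unevaluated at time $t_i$. Put
$$v_i=b_i\,\frac{s_{t_i}(x^{(i)})}{\hat s_{t_i}(x^{(i)})}\,\psi_{t_i}(x^{(i)}).$$
Condition on the earlier blocks, and apply Lemma 6 to block $j$ with $\ell=Cm_j\Lambda$. This is allowed because $m_j\le T$ and $n\ge CT\Lambda$. Take a union bound over the at most $M^{18m_j}$ choices, and then over $j$.

Now remove the conditioning. Add the events that (4) holds for block 0 and that $1+|z|^2\le CT$ on the actual path. With probability at least $1-\delta/2$, for every $j$ and every such list on the actual path,
$$\bigg|\sum_ib_i\frac{\hat\mu^j_{t_i}(x^{(i)})-\mu_{t_i}(x^{(i)})}{\hat s_{t_i}(x^{(i)})}\bigg|\le\varepsilon\sqrt{m_j}\,\|v\|_*,\qquad\varepsilon=C'\sqrt{T\Lambda/n}.\tag{12}$$
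On the same event, (3) holds for block 1. In particular, $|h_t(x)|\le\frac54\cdot\frac43<2$. The constant $C'$ does not depend on $\gamma$, so we may set $\gamma=6\varepsilon$.

*Step 3: no stage reaches its limit.* Suppose stage $j$ makes $m\le m_j$ updates. Let $\omega^{(l)}$ be its vector after $l$ updates, and let $\Omega=\max_l|\omega^{(l)}|$. In terms of block 1,
$$\omega^{(l)}=n^{-1/2}\sum_{i\le l}Q_{t_i}Gv_i.$$
Applying (3) to the prefix that attains $\|v\|_*$ gives $\|v\|_*\le2\Omega$.

Let $S_l=\sum_{i\le l}b_id^j_{t_i}(x^{(i)})$. Since $m_j=2m_{j+1}$, (12) applies to both blocks $j$ and $j+1$. It gives
$$S_l\le4\varepsilon\sqrt{m_j}\,\Omega.$$
On the other hand, the update condition and $|h_t|<2$ give
$$b_id^j_{t_i}(x^{(i)})>3\gamma+\gamma b_i\langle\omega^{(i-1)},h_{t_i}(x^{(i)})\rangle\ge\gamma+\tfrac\gamma2\big(|\omega^{(i)}|^2-|\omega^{(i-1)}|^2\big).$$
Summing, we get for every $l\le m$
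$$\gamma l+\tfrac\gamma2|\omega^{(l)}|^2\le4\varepsilon\sqrt{m_j}\,\Omega.$$
Choosing $l$ to attain $\Omega$ yields $\Omega\le8\varepsilon\sqrt{m_j}/\gamma$. Choosing $l=m$ then yields $m\le32\varepsilon^2m_j/\gamma^2<m_j$.

*Step 4: telescoping.* By Step 3, every loop ends because no violating input remains. Therefore
$$|\tilde\mu_t(x)-\hat\mu^J_t(x)|=\hat s_t(x)\Big|\sum_{j<J}\big(d^j_t(x)-\gamma\langle\omega_j,h_t(x)\rangle\big)\Big|\le3\gamma J\hat s_t(x).$$
Since $m_J=1$, (12) gives $|\hat\mu^J_t(x)-\mu_t(x)|\le\varepsilon s_t(x)$. Together with (4),
$$E_T\le4\gamma J+\varepsilon\le C\sqrt{T\Lambda\log^3T/N}.$$
If $N\ge T\log^3T$, this is at most $C\sqrt\Lambda$, and Lemma 7 gives the regret bound. ∎

**Proof of Theorem 4(b).** Use the random prior of Appendix C with $\tau=0$, and evaluate the $n$ base inputs first. Each probe then has $s_n(l)=1$ and $\mu_n(l)=\langle\bar\theta_l,z\rangle+v\eta_l$.

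The $\eta_l$ are independent standard normals given everything the estimator has seen. An interval of given length has the largest normal probability when it is centered at zero. So all $M'$ errors are at most $v\sqrt{\log M'}$ with probability at most
$$\Pr\big[|\eta_1|\le\sqrt{\log M'}\big]^{M'}\le0.01.$$
With probability at least $0.99$, $v^2\ge n/(20N)$. Averaging over $\theta$ gives the required prior. ∎
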